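# A Dichotomy for Controller Synthesis from Universal Hyperproperties on Tree-shaped Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify controller synthesis on tree-shaped plants for every individual universal HyperLTL formula. The classification depends on one parameter of the formula, its *switch number*, which counts the independent binary choices that the formula can impose. If this number is finite, synthesis takes logarithmic space. Otherwise, the parameterized clique problem reduces to synthesis. Assuming FPT ≠ W[1], this determines exactly which universal formulas admit polynomial-time synthesis on trees. For Boolean combinations of invariants, the criterion is decidable and the hard cases are NP-complete. Neither strengthening holds in general, even with two quantifiers: the criterion is undecidable, and under the Exponential Time Hypothesis some formula has an NP-intermediate synthesis problem.

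## I. Introduction

*Controller synthesis* starts from a plant in which some transitions belong to the designer and the others to an adversary. The task is to disable some of the designer's transitions so that a specification holds. In security, the specification is usually a *hyperproperty* [3], a requirement that compares several executions. Many such requirements are expressed in the universal fragment of HyperLTL [4]. For example,

$$\forall\pi.\forall\pi'.\ \Box(i_\pi\leftrightarrow i_{\pi'})\rightarrow\Box(o_\pi\leftrightarrow o_{\pi'})$$

is a form of noninterference: the public output $o$ is a function of the public input $i$.

Bonakdarpour and Finkbeiner [1] analyzed this problem by quantifier prefix and by the shape of the plant. The universal fragment stands out in their results. On tree-shaped plants, which model protocols with finitely many rounds, program repair for this fragment takes logarithmic space [2]. Controller synthesis is NP-complete already for two quantifiers.

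A lower bound for a fragment only says that *some* formula in it is hard. A designer has one particular policy and needs to know whether that policy is hard. In this paper, we answer this question for all universal formulas on tree-shaped plants. Table I lists the results.

| Universal formula | Synthesis on tree-shaped plants |
|---|---|
| Finite switch number | In L (Theorem 1) |
| Infinite switch number | Parameterized clique reduces to it (Theorem 2) |
| Infinite switch number, Boolean combination of invariants | NP-complete (Theorem 3) |
| One explicit $\forall\forall$ formula | NP-intermediate under ETH (Theorem 4) |

*Table I. Complexity in the size of the plant, for a fixed formula. ETH is the Exponential Time Hypothesis.*

- **The dichotomy.** Assuming FPT ≠ W[1], synthesis on trees is in P exactly when the switch number is finite, and it is then in L. Under ETH, no other formula with $k$ universal quantifiers admits time $N^{o((\log N)^{1/(k+1)})}$ on plants of size $N$ (Corollary 1).
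- **Invariants.** For Boolean combinations of invariants, such as the formula above, we obtain a decidable dichotomy between L and NP-completeness.
- **Limits.** Under ETH, the hard side of the general dichotomy cannot be strengthened to NP-hardness. Finiteness of the switch number is undecidable (Theorem 5).

The main work is the lower bound. With $s$ switches one can encode $s$ Boolean variables, but these switches may need traces of length $2^s$, in which case the encoding proves nothing. We show that sufficiently many binary switches can always be traded for $t$ variables with $n$ values each, using traces whose length is linear in $n$.

*Organization.* Section II fixes notation, Section III gives examples, and Section IV defines the problem and the switch number. Sections V and VI prove the two sides of the dichotomy, and Section VII examines the hard side further. Sections VIII and IX discuss related work and open questions.

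## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, $S+x=S\cup\{x\}$ and $S-x=S\setminus\{x\}$.

### A. Plants

We use the model of [1]. A *plant* is a finite directed graph with an initial state. States are labeled by letters of $\Sigma=2^{\mathsf{AP}}$, each transition is *controllable* or *uncontrollable*, and every state has a successor. The plant is *tree-shaped* if it is a tree rooted at the initial state, with a self-loop on each leaf. Its *traces* are the label sequences of its infinite paths from the root.

The traces of a tree are eventually constant, and we consider only such traces. A nonempty finite word represents the trace obtained by repeating its last letter forever.

### B. Universal HyperLTL

A *universal formula* has the form $\varphi=\forall\pi_1\dots\forall\pi_k.\,\psi$, where $\psi$ is an LTL formula over atoms $a_{\pi_i}$. The body $\psi$ is evaluated on $k$ traces read in lockstep. Adding a dummy quantifier if necessary, we assume $k\ge2$.

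A set of traces is *good* if all $k$-tuples of its elements satisfy $\psi$, and *bad* otherwise. We use two facts.

- **(F1)** A set is good iff all its subsets with at most $k$ elements are good.
- **(F2)** There is a deterministic finite automaton $\mathcal A_\psi$ that reads $k$ words of equal length in parallel and accepts iff their traces satisfy $\psi$.

For (F2), take a Büchi automaton for $\psi$ and store its set of reachable states together with the last letter read.

Relations recognized by such finite automata are closed under Boolean operations and under quantification over words. The size of the resulting automaton does not depend on the length of the words. An automaton *with parameters* is one in which some input words are held fixed.

## III. Motivating Example

Consider an auction protocol in which $a$ means that a bid is accepted and $b$ that the bids are opened. Two policies keep these events apart across all executions:

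$$\varphi_{\rm slot}=\forall\pi.\forall\pi'.\ \Box(b_\pi\rightarrow\neg a_{\pi'}),\qquad
\varphi_{\rm phase}=\forall\pi.\forall\pi'.\ \Box(b_\pi\rightarrow\Box\neg a_{\pi'}).$$

Under $\varphi_{\rm slot}$, the controller must dedicate each time step to bidding or to opening. These decisions are independent, so they can encode a truth assignment. This is the NP-hard formula of [1].

Under $\varphi_{\rm phase}$, two conflicts are never independent. Suppose one conflict has a bid at time $s_1$ and an opening at time $t_1\le s_1$, and another has times $t_2\le s_2$. If the traces of the first were compatible with those of the second, we would have $s_1<t_2$ and $s_2<t_1$, a contradiction. Theorem 1 will therefore place $\varphi_{\rm phase}$ in L.

The number of quantifiers is not decisive either. The policy

$$\varphi_q=\forall\pi_0\dots\forall\pi_q.\ \bigvee_{i<j}\Box(o_{\pi_i}\leftrightarrow o_{\pi_j})$$

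bounds leakage by permitting at most $q$ output sequences. We will see that it is tractable for every fixed $q$.

## IV. Problem Statement

For a fixed formula $\varphi$, the problem $\mathsf{CS}[\varphi,\mathsf{tree}]$ takes a tree-shaped plant with $N$ states. It asks whether controllable transitions can be removed so that every state keeps a successor and the remaining traces form a good set.

**Definition 1.** A *component* is a nonempty finite family of finite sets of traces, called its *options*. A *system* is a finite list of components, all of whose traces begin with the same letter. A *selection* picks one option from each component, and also denotes the union of these options. The system is *consistent* if every selection is good.

**Definition 2.** A *switch* is a component with two options whose union is bad. The *switch number* $\mathrm{sw}(\varphi)\in\mathbb N\cup\{\infty\}$ is the supremum of the sizes of consistent systems of switches.

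Thus $\mathrm{sw}(\varphi_{\rm slot})=\infty$ and $\mathrm{sw}(\varphi_{\rm phase})=1$. Noninterference has one switch for each input sequence, so its switch number is infinite.

We also have $\mathrm{sw}(\varphi_q)\le2q$. Two selections cover all traces of a system of switches, so at most $2q$ output sequences occur. Different selections have a bad union, so they show different sets of output sequences. Hence there are at most $2^{2q}$ selections.

A set $S$ is *free* over a consistent system $\Gamma$ if its union with every selection is good. By (F1), $S$ is free iff all its subsets with at most $k$ elements are free. If $S$ is not free, it has a *witness*: a choice of options from at most k components whose union with $S$ is bad.

The following lemma lets us fix many witnesses at once. The argument is adapted from Yolov [6, Theorem 3.4].

**Lemma 1.** *Let $\Gamma$ be a consistent system with at most $q$ options per component. Suppose that each of $d$ components is assigned a choice of options from at most $k$ other components. Then there is a set $O$ of at least $d/(q+1)^{k+1}$ of these $d$ components whose assigned choices agree with one another and involve no member of $O$.*

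*Proof.* Independently for each component, either leave it open or fix one of its options, with all outcomes equally likely. Put one of the $d$ components into $O$ if it is open and its assigned choice has been fixed. This has probability at least $(q+1)^{-(k+1)}$. ∎

If $B$ is the union of the choices assigned to $O$, then $O$ together with the one-option component $\{B\}$ is consistent.

## V. Complexity of Controller Synthesis for Finite Switch Number

We show that every maximal good set of leaves can be decoded from a bounded number of leaves.

**Theorem 1.** *If $\varphi$ is universal and $\mathrm{sw}(\varphi)$ is finite, then $\mathsf{CS}[\varphi,\mathsf{tree}]$ is in* L.

*Proof.* We let each leaf stand for its trace. Given a set $I$ of leaves, call a leaf *winning* if it is in $I$. An inner state with uncontrollable transitions is winning if all of them lead to winning states. Any other inner state is winning if some successor is. The controller can confine the plant to $I$ iff the root is winning. A depth-first traversal decides this in logarithmic space, given a membership test for $I$. It thus suffices to try all maximal good sets of leaves.

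**Encoding.** Let $I_0$ be a maximal good set and $\Gamma_0$ the empty system. Suppose that $\Gamma_i$ is consistent and that $I_i$ is a maximal set of leaves free over $\Gamma_i$. In this step, "free" refers to $\Gamma_i$. Stop if

$$I_i=\{w:\{w\}\text{ is free}\}.\tag{1}$$

Otherwise, choose $u\notin I_i$ and $J\subseteq I_i$ such that $J+u$ is free and $|J|$ is as large as possible. Since $I_i$ is maximal, there is some $v\in I_i\setminus J$. By the choice of $|J|$, the set $J+v+w$ is not free for any $w\notin I_i$. Therefore

$$I_i=\{w: J+v+w\text{ is free}\}.\tag{2}$$

In particular, $J+u+v$ has a non-free subset $E$ with at most $k$ elements. It contains both $u$ and $v$. Obtain $\Gamma_{i+1}$ by adding the component $\{E-u,\,E-v\}$, and put $I_{i+1}=J$.

Since $J+v$ and $J+u$ are free, $J$ is free over $\Gamma_{i+1}$, which is therefore consistent. To see that $J$ is maximal, let $w\notin J$. If $w\notin I_i$, then $J+w+v$ is not free, and $v\in E-u$. If $w\in I_i$, then $J+w+u$ is not free by the choice of $|J|$, and $u\in E-v$.

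**Number of steps.** Suppose that $d$ steps have been made. Each set $E$ has a witness among the earlier components. Apply Lemma 1 to these witnesses, and add $B$ to both options of each component in $O$. The result is a consistent system of switches. Hence $d\le3^{k+1}\mathrm{sw}(\varphi)$.

**Algorithm.** Enumerate all lists of at most $3^{k+1}\mathrm{sw}(\varphi)$ triples $(E,u,v)$. For a list of length $d$, define $I_d$ by (1), and then $I_{d-1},\dots,I_0$ by (2) with $J=I_{i+1}$. Accept if $I_0$ is good and makes the root winning.

By (F1), membership in $I_0$ and goodness of $I_0$ are expressed with a bounded number of quantifiers over leaves. By (F2), $\psi$ can be evaluated on $k$ leaves in logarithmic space. ∎

## VI. Complexity of Controller Synthesis for Infinite Switch Number

We now prove the converse.

**Theorem 2.** *Let $\varphi$ have $k$ universal quantifiers and infinite switch number. Given a graph with $n$ vertices and a number $t\ge2$, one can compute in time $2^{O(t^{k+1})}n^{O(1)}$ an instance of $\mathsf{CS}[\varphi,\mathsf{tree}]$ that is positive iff the graph has a clique of size $t$.*

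The proof has four stages. We extract *gadgets* from the switches, pump them to arbitrary length, refine them into *comparators*, and encode the graph. All constants may depend on $\varphi$.

Fix a first letter for which arbitrarily large consistent systems of switches exist. All traces in this section begin with that letter. By (F1), we may shrink the options of any switch to at most $k$ traces.

### A. From Switches to Gadgets

Positions $c_0<\dots<c_n$ define the *windows* $[c_{a-1},c_a)$ for $a\in[n]$. Words $z_1,\dots,z_n$ of equal length form a *comb* over these windows if there are three words, called *tracks*, such that each $z_a$ follows the first track before window $a$, the second inside it, and the third after it. A subsequence of a comb is a comb over suitably merged windows.

**Lemma 2.** *For all $q$ and $n$ there is a $K$ with the following property. Let a finite automaton with $q$ states and fixed parameters accept words $z_1,\dots,z_K$ of equal length, and let $p_1<\dots<p_K$ be positions. Then there are indices $a_1<\dots<a_n<b$ and a comb $z'_1,\dots,z'_n$ of accepted words such that:*

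- *the window boundaries are among $p_1,\dots,p_K$, and window $i$ contains $p_{a_i}$;*
- *$z'_i$ agrees with $z_b$ before window $i$ and with $z_{a_i}$ inside it.*

*Proof.* Fix an accepting run on each word. Color a pair $a<a'$ by the state of run $a'$ at $p_a$ and the state of run $a$ at $p_{a'}$. Ramsey's theorem gives a homogeneous set $h_0<\dots<h_{2n+2}$.

Put $a_i=h_{2i}$, $b=h_{2n+2}$ and $c_i=p_{h_{2i+1}}$. Let $z'_i$ follow $z_b$ up to $c_{i-1}$, then $z_{a_i}$ up to $c_i$, and then $z_{h_0}$. The states of the runs match at both cuts. ∎

A *gadget of length $n\ge2$* consists of $k$ combs over the same $n$ windows. Let $x_a$ be the $a$-th word of the first comb, and let $Y_a$ consist of the $a$-th words of the others. The sets $Y_a+x_a$ are *aligned*, and the sets $Y_a+x_b$ with $a<b$ are *shifted*. The gadget declares one of these two kinds *allowed* and the other *forbidden*. We regard it as a component whose options are the allowed sets.

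**Lemma 3.** *For all $n\ge2$ and $g$ there is a $K(n,g)$ with the following property. Let $\Gamma$ have at most $g$ options in total, each with at most $k$ traces. Suppose that $\Gamma$ together with $K(n,g)$ further switches is consistent. Then there is a gadget of length $n$ whose allowed sets are free over $\Gamma$ and whose forbidden sets have a common witness in $\Gamma$.*

*Proof.* Let $K$ be the number of further switches. Represent all given traces by words of one length, and let all variables range over words of that length with the fixed first letter. Let $F(x,\bar y)$ say that the $k$ words $x,\bar y$ form a free set. With the traces of $\Gamma$ as parameters, $F$ is recognized by an automaton whose size is bounded in terms of $g$.

Each step below shortens a sequence. For fixed $g$, the remaining length tends to infinity with $K$.

**Step 1: many inequivalent words.** Call $x$ and $x'$ *twins* if $F(x,\bar y)=F(x',\bar y)$ for all $\bar y$. Since $F$ is symmetric, the freeness of a set depends only on the twin classes that it meets. The $2^K$ selections of the further switches are free, but the union of two different ones is not. They therefore meet different sets of classes, so there are at least $K$ classes.

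**Step 2: a comb of inequivalent words.** Consider the lexicographically least word of each class. These representatives are definable from $F$, so they are recognized by an automaton whose size is bounded in terms of $g$.

At the first position where the representatives disagree, set aside one that does not have a chosen most frequent letter, and continue with those that do. Repeating this gives at least $\log_{|\Sigma|}K$ words $z_a$ and increasing positions $p_a$ such that $z_a(p_a)\ne z_b(p_a)$ for $a<b$.

Lemma 2 now yields a comb $x_1,x_2,\dots$ of representatives. For $i<i'$, the words $x_i$ and $x_{i'}$ differ at $p_{a_i}$. Hence no two members of the comb are twins.

**Step 3: uniform distinguishing tuples.** For $a<b$, choose $\bar y_{ab}$ that distinguishes $x_a$ from $x_b$. Color each triple $a<b<c$ by

$$\big(F(x_a,\bar y_{ab}),\ F(x_b,\bar y_{ab}),\ F(x_c,\bar y_{ab})\big).$$

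Take a large homogeneous set of odd size, with color $(\alpha,\beta,\gamma)$. Then $\alpha\ne\beta$. Split all but its last element into consecutive pairs $(a,b)$. From each pair keep $\bar y_{ab}$, together with $x_a$ if $\alpha\neq\gamma$ and with $x_b$ otherwise. After renumbering,

$$F(x_a,\bar y_a)\ne\gamma\quad\text{and}\quad F(x_b,\bar y_a)=\gamma\ \text{ for all } b>a.\tag{3}$$

**Step 4: the tuples form combs.** Attach to $\bar y_a$ a mark at the first position $p_a$ of window $a$. Add the three tracks of the comb and a word marking its window boundaries to the parameters. The relation "$x$ is the member of the comb for the marked window" is then recognized by an automaton of constant size. So an automaton whose size is bounded in terms of $g$ can check that a tuple has exactly one mark, at the start of some window $a$, and satisfies (3) for that $a$.

Apply Lemma 2 to the marked tuples and the positions $p_a$. The $i$-th new window is a union of old windows that includes window $a_i$. The words $x_{a_i}$ thus form a comb over the new windows. The $i$-th new tuple is accepted and carries the mark $p_{a_i}$, so (3) is preserved. We have a gadget in which all sets of one kind are free and no set of the other kind is. Declare the free kind allowed.

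**Step 5: a common witness.** There are at most $(g+1)^k$ possible witnesses. By Ramsey's theorem, there are $n$ indices on which all forbidden sets have the same one. ∎

**Lemma 4.** *For all $T$ and $n\ge2$ there are $T$ gadgets of length $n$ and a set $B$ of at most $k^2T$ traces such that:*

- **(G1)** *the gadgets together with $\{B\}$ form a consistent system;*
- **(G2)** *the union of $B$ with any forbidden set is bad.*

*Proof.* Let $d=T(n^2+1)^{k+1}$. Define $K_d,\dots,K_1$, in this order, by

$$g_j=dn^2+2kd+2\sum_{i>j}K_i,\qquad K_j=K(n,g_j)+kd.$$

Start with a consistent system of switches, divided into groups of sizes $K_1,\dots,K_d$. We perform $d$ rounds, each of which *reserves* at most $k$ switches.

In round $j$, remove the unreserved switches of group $j$. There are at least $K(n,g_j)$ of them, and the remaining system $\Gamma$ has at most $g_j$ options. Add to $\Gamma$ the gadget given by Lemma 3, and reserve the switches that its witness uses. The system stays consistent.

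The final system contains $d$ gadgets and all components used by their witnesses. Apply Lemma 1 with $q=n^2$, keep $T$ gadgets of $O$, and let $B$ be the union of their witnesses. ∎

The bound on $|B|$ does not depend on $n$. This is what allows us to pump.

### B. Pumping the Gadgets

Write the $3kT$ tracks of the gadgets and the traces of $B$ as one word with $m\le(3k+k^2)T$ tracks. The *type* of a word over $\Sigma^m$ lists, for every $k$-tuple of tracks, the state transformation that it induces in $\mathcal A_\psi$. Types compose under concatenation. Their number is at most some $M=2^{O(T^k)}$.

A *template of order $T$* consists of an allowed kind for each $j\in[T]$, words $w_1,\dots,w_T$ over $\Sigma^m$, and a factorized word

$$u\,u_0\,v_1\,u_1\cdots v_T\,u_T$$

over $\Sigma^m$. We require that $|u|=3$ and that $v_jw_jv_j$ has the same type as $v_j$.

The *$n$-th expansion* replaces each $v_j$ by $v_j(w_jv_j)^n$. The $a$-th copy of $w_j$ is *slot $a$* of gadget $j$. For a *row* $r\in[k]$, the trace $\langle j,r,a\rangle$ follows the first track of comb $r$ of gadget $j$ before this slot, the second track inside it, and the third after it. The remaining tracks form $B$.

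Expansions have the following property.

> **Order invariance.** The truth of $\psi$ on a $k$-tuple of traces of an expansion does not change if we change $n$ and renumber the slots used in each gadget in an order-preserving way.

To see this, cut the word at the slots used by the tuple. Within the part that replaced $v_j$, every remaining piece has the form $v_j(w_jv_j)^i$ and thus has the type of $v_j$. On each piece, each of the $k$ traces follows a single track.

A template is *valid* if the traces of its second expansion begin with the fixed letter and satisfy (G1) and (G2). An aligned or shifted set uses at most two slots, so every expansion with $n\ge2$ then satisfies (G1) and (G2).

**Lemma 5.** *A valid template of order $T$ exists and can be computed in time $2^{O(T^{k+1})}$.*

*Proof.* Choose $n_1$ such that every coloring of the pairs of $[n_1]$ with $M^2$ colors has a homogeneous set of size four. Apply Lemma 4 with $n=Tn_1+3$, and discard the first three windows of each gadget.

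We first make the gadgets occupy disjoint intervals. Choose the gadget whose first $n_1$ remaining windows end earliest, and keep exactly these windows. Discard the first $n_1$ remaining windows of each other gadget, and repeat with those gadgets. Number the gadgets from left to right.

In gadget $j$, color a pair $a<b$ by the type of window $a$ and the type of the factor strictly between windows $a$ and $b$. Let $h_0<h_1<h_2<h_3$ be homogeneous. Let $w_j$ be the factor in window $h_1$, and let $v_j$ be the factor strictly between windows $h_0$ and $h_3$.

The indices $h_0,h_1,h_2$ show that $v_jw_jv_j$ has the type of $v_j$. Moreover, windows $h_1$ and $h_2$ split $v_j$ into five factors with the types of $v_j,w_j,v_j,w_j,v_j$. So $\psi$ has the same truth values in the second expansion as in the original gadgets restricted to $h_1,h_2$. The template is therefore valid.

Replacing any $u_j$, $v_j$ or $w_j$ by a word of the same type preserves validity. Breadth-first search finds a word of length at most $M$ for each realizable type. With these words there are $2^{O(T)}M^{3T+1}$ candidate templates, and we test each directly. ∎

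By order invariance, we may use rational slot numbers. A finite set with rational slots is good iff its order-isomorphic copies in the expansions are good.

### C. From Gadgets to Comparators

A gadget is sensitive to the relative order of slots, but it does not yet force a controller to choose just one value. The next lemma finds a part of the gadget that can do so.

Let $\mathcal F$ be a family of finite subsets of $[k]\times\mathbb Q$ that is closed under subsets and under increasing bijections of $\mathbb Q$. A *test of arity $c$* consists of a finite set $D$ of points, a nonempty open interval $J$ containing no slot of $D$, and rows $r_1,\dots,r_c$, possibly repeated. It *accepts* $(a_1,\dots,a_c)\in J^c$ if

$$D\cup\{(r_1,a_1),\dots,(r_c,a_c)\}\in\mathcal F.$$

Acceptance depends only on the order type of the tuple. The test is *nontrivial* if it accepts some tuples and rejects others. We single out three forms of nontrivial tests.

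- **Order test:** $c=2$, and it accepts when $a_1<a_2$ and rejects when $a_1>a_2$.
- **Equality test:** it accepts exactly the constant tuples.
- **Column test:** the rows are distinct, and for finite $P\subseteq\{r_1,\dots,r_c\}\times J$ we have $D\cup P\in\mathcal F$ iff $P$ contains no full column $\{r_1,\dots,r_c\}\times\{a\}$.

**Lemma 6.** *Suppose that there is a nontrivial test of arity at most $k$, but no order test or equality test of arity at most $k$. Then every nontrivial test of least arity is a column test.*

*Proof.* Take such a test, of arity $c$. Clearly $c\ge2$. Minimality gives the following rule.

> $(*)$ Moving fewer than $c$ points within an open interval that contains no other point of a set does not affect its membership in $\mathcal F$.

We claim that all nonconstant tuples receive the same answer. For $c=2$, this holds because there is no order test. Let $c\ge3$. For a partition of $[c]$ into nonempty parts $L$ and $U$, consider the class of tuples whose $L$-entries all lie below their $U$-entries. By $(*)$ we can rearrange each part separately, so the answer is constant on this class. Every nonconstant tuple shares such a class with a tuple of distinct entries. Two linear orders that differ by an adjacent transposition also share a class, since $c\ge3$. This proves the claim.

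As the test is not an equality test, it accepts exactly the nonconstant tuples. Its rows are distinct, since otherwise the set of some nonconstant tuple would contain the set of a constant one.

A full column is rejected. Suppose, for a contradiction, that $P$ is a smallest set without a full column such that $D\cup P\notin\mathcal F$. By $(*)$, we can spread out the points that share a slot, so we may assume that all slots of $P$ are distinct. Exchanging the slots of two neighboring points does not affect membership, since there is no order test.

If two points of $P$ have the same row, make them neighbors. Deleting either gives a member of $\mathcal F$, by the minimality of $P$. These two points then define an equality test of arity two, which is excluded. So the points of $P$ have distinct rows, and $P$ is contained in the set of a nonconstant tuple. That tuple is accepted, a contradiction. ∎

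In our application, membership in $\mathcal F$ is determined by subsets of size at most $k$. For any test of arity at most $k$, we can then shrink $D$ to at most $\kappa=k^{k+1}$ points without changing the accepted tuples. It suffices to keep one violating subset for each of the at most $k^k$ rejected order types. A test of one of the three forms can thus be found by trying a constant number of candidates.

**Lemma 7.** *Given $t$ and $n$, one can compute in time $2^{O(t^{k+1})}n^{O(1)}$ a number $c$ with $2\le c\le k$, a set $B'$ of traces, and nonempty sets $X^i_j(a)$ of traces for $i\in[c]$, $j\in[t]$, $a\in[n]$, such that:*

- **(C1)** *$B'\cup\bigcup_{i,j}X^i_j(a_j)$ is good for all $a_1,\dots,a_t$;*
- **(C2)** *if $B'\cup\bigcup_{i,j}X^i_j(a^i_j)$ is good, then $a^1_j\le a^2_j$ for all $j$;*
- **(C3)** *for each $i$, all traces in the sets $X^i_j(a)$ share their first three letters.*

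We call the sets with lower index $j$ the $j$-th *comparator*.

*Proof.* Let $t'=k|\Sigma|^{3k}t$ and $T=(\kappa+1)t'$, and compute a valid template of order $T$. We maintain a good set $W=B\cup S_1\cup\dots\cup S_T$, where $S_j$ is a finite set of traces $\langle j,r,a\rangle$. Initially, each $S_j$ is an allowed set and every gadget is *fresh*.

In each step, take a fresh gadget $j$ and identify $\langle j,r,a\rangle$ with the point $(r,a)$. Let $\mathcal F$ consist of the sets that can replace $S_j$ while keeping $W$ good. The test with $D=\emptyset$ and rows $1,\dots,k$ is nontrivial, by (G2) and because $W$ is good. Lemma 6 leaves two cases.

**Case 1: there is a column test.** This gadget supplies all $t$ comparators, each with two coordinates, and we stop. Choose distinct slots $s_{h,b}\in J$ for $h\in[t]$ and $0\le b\le n$. Obtain $B'$ from $W$ by replacing $S_j$ with $D$ and all points at these slots in the test's rows other than $r_1,r_2$. Put

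$$X^1_h(a)=\{(r_1,s_{h,b}):b<a\},\qquad X^2_h(a)=\{(r_2,s_{h,b}):b\ge a\}.$$

A full column arises exactly when $a^1_h>a^2_h$ for some $h$. This gives (C1) and (C2). All traces of one row agree on the prefix $u$, which gives (C3).

**Case 2: there is an order test or an equality test.** Choose slots $s_1<\dots<s_{2n}$ in $J$. For an order test, put

$$X^1_j(a)=\{(r_1,s_{2a-1})\},\qquad X^2_j(a)=\{(r_2,s_{2a})\}.$$

For an equality test, put $X^i_j(a)=\{(r_i,s_a)\}$ for each $i$. In both situations, all constant tuples of values are accepted. All accepted tuples of values satisfy $a^1\le a^2$, and they all give the *same order type of slots*.

Replace $S_j$ by $D\cup\bigcup_iX^i_j(1)$ and call gadget $j$ *finished*. For each rejected order type, choose a bad subset of at most $k$ traces in the corresponding modification of $W$. *Freeze* the fresh gadgets that these subsets meet, so that they are never modified. At most $\kappa$ gadgets are frozen in this step.

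**The result.** If Case 1 never occurs, we can finish $t'$ gadgets. Let $B'$ consist of $B$, the sets $D$ of the finished gadgets, and the sets $S_j$ of the other gadgets. The set in (C1) is order-isomorphic to $W$, so it is good.

For (C2), suppose that some comparator receives a rejected tuple, and take the first such comparator in the order of finishing. Consider the bad subset chosen for its order type. Apart from this gadget, the subset meets only $B$, frozen gadgets, and gadgets finished earlier. The frozen gadgets are unchanged. The earlier ones have received accepted tuples, so they have the same order type as in $W$. A copy of the bad subset is therefore present, which proves (C2).

Finally, some $t$ of the $t'$ comparators have the same arity and the same three-letter prefix in each coordinate. Keep these, and add the sets $X^i_j(1)$ of the others to $B'$. This gives (C3).

In either case we use $O(tn)$ slots per gadget. We can realize them in an expansion of length $2^{O(t^k)}n$. ∎

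### D. The Reduction

We describe plants by *menus*, extending the clause construction of [1, Theorem 4]. A menu is a nonempty list of nonempty sets of traces, its *entries*, whose traces all share their first three letters.

**Plant.** Suppose we are given menus with a common first letter. The root has an uncontrollable transition to one state for each menu. That state has a controllable transition to one state for each entry. The entry state has an uncontrollable transition to one path for each of its traces. The first three levels carry the shared letters. The paths carry the remaining letters and end in self-loops.

By (F1), this plant is a positive instance iff one entry can be chosen from each menu so that the union is good.

*Proof of Theorem 2.* Let the vertex set be $[n]$. If the graph has no edge, output a fixed negative instance. Otherwise take $2t$ comparators from Lemma 7 and put

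$$Z^i_j(a)=X^i_{2j-1}(a)\cup X^i_{2j}(n+1-a).$$

By (C3), the following are menus:

- for each trace of $B'$, the menu whose only entry consists of that trace;
- for each $j\in[t]$ and $2\le i\le c$, the menu with entries $Z^i_j(a)$ for $a\in[n]$;
- for each $j<j'$, the menu with entries $Z^1_j(a)\cup Z^1_{j'}(a')$ for adjacent vertices $a,a'$.

A clique $a_1,\dots,a_t$ gives a good choice of entries by (C1).

Conversely, take a good choice, and let $Z^2_j(b_j)$ be the entry chosen for $j$ and $i=2$. Suppose that an entry of the third kind uses the value $a$ for $j$. Apply (C2) to a subset of the chosen traces that has one value for each coordinate of each comparator and includes $Z_j^1(a)$. This gives $a\le b_j$ and $n+1-a\le n+1-b_j$, so $a=b_j$. Hence $b_1,\dots,b_t$ are pairwise adjacent. ∎

**Corollary 1 (Dichotomy).** *Let $\varphi$ have $k$ universal quantifiers.*

1. *Assume* FPT ≠ W[1]*. Then $\mathsf{CS}[\varphi,\mathsf{tree}]$ is in* P *iff it is in* L *iff $\mathrm{sw}(\varphi)$ is finite.*
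2. *Assume ETH. If $\mathrm{sw}(\varphi)$ is infinite, then $\mathsf{CS}[\varphi,\mathsf{tree}]$ cannot be solved in time $N^{o((\log N)^{1/(k+1)})}$.*

*Proof.* The first claim follows from Theorems 1 and 2, because the clique problem with parameter $t$ is W[1]-complete [12].

Under ETH, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [11]. Split the vertices evenly into $t=\lceil\nu^{1/(k+2)}\rceil$ groups. Form a graph on the proper colorings of the groups, joining compatible colorings of different groups. It has a $t$-clique iff the original graph is 3-colorable. Theorem 2 produces a plant in time $2^{O(\nu^{(k+1)/(k+2)})}$. An algorithm with the stated running time would solve this instance in time $2^{o(\nu)}$. ∎

## VII. Complexity within the Hard Class

### A. Boolean Combinations of Invariants

An *invariant* is a formula $\Box\beta$ with $\beta$ propositional. For these formulas, switches never need to be long.

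**Theorem 3.** *For universal $\varphi$ whose body is a Boolean combination of invariants, it is decidable whether $\mathrm{sw}(\varphi)$ is finite. If it is infinite, then $\mathsf{CS}[\varphi,\mathsf{tree}]$ is* NP*-complete.*

*Proof.* Write a switch as a word over $\Delta=\Sigma^{2k}$, listing each option as $k$ traces with repetitions. Whether $n\ge k$ such words with a common first letter form a consistent system of switches depends only on the sets of letters of $\Delta^k$ occurring in their increasing $k$-tuples.

Suppose that there is a consistent system of $R$ switches. For each increasing $k$-tuple $\bar\imath$ and each letter $e\in\Delta^k$ occurring in it, fix a position $p(\bar\imath,e)$ where it occurs. Color every $(k+1)$-set by recording, for each of its $k$-subsets $\bar\imath$, the letters $e$ that occur and the letter of the remaining switch at each $p(\bar\imath,e)$.

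For a computable value of $R$, there is a homogeneous set of size $2k+1$. Within it, all increasing $k$-tuples have the same letter set $E$. The letter of switch $j$ at $p(\bar\imath,e)$ is a function $f$ of $e$ and the order type of $(j,\bar\imath)$.

For any $n\ge k$, build $n$ words as follows. Begin with three copies of the common first letter. Then add one position for each increasing $\bar\imath\in[n]^k$ and each $e\in E$, with the letters prescribed by $f$.

An increasing tuple $\bar\jmath$ sees all of $E$ at the positions with $\bar\imath=\bar\jmath$. It sees no other letter, because $\bar\imath\cup\bar\jmath$ embeds into the homogeneous set. We have thus built a consistent system of $n$ switches in polynomial time.

It follows that $\mathrm{sw}(\varphi)=\infty$ iff $\mathrm{sw}(\varphi)\ge R$. By (F2), the latter is a nonemptiness question for a finite automaton.

For hardness, reduce from 3SAT. Assign a switch to each variable, with one option for each literal, and turn each clause into a menu. Membership in NP follows by guessing the controller. ∎

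### B. An Intermediate Problem

**Theorem 4.** *There is a $\forall\forall$ formula $\varphi$ with infinite switch number for which $\mathsf{CS}[\varphi,\mathsf{tree}]$ is solvable in time $N^{O(\log N)}$. Under ETH, this problem is neither in* P *nor* NP*-hard.*

*Proof.* Use two propositions, $m$ (a *mark*) and $v$. Let $\mathit{eq}(\pi,\pi')$ say that the two traces are equal, and put

$$\mathit{fine}(\pi,\pi')=\Box\Big(m_{\pi'}\rightarrow m_\pi\wedge\bigcirc\big(\neg m_{\pi'}\ \mathcal U\ (m_\pi\wedge\neg m_{\pi'})\big)\Big),$$

$$\varphi=\forall\pi.\forall\pi'.\ \Diamond m_\pi\wedge\Diamond\Box\neg m_\pi\wedge\big(\mathit{eq}(\pi,\pi')\vee\mathit{fine}(\pi,\pi')\vee\mathit{fine}(\pi',\pi)\big).$$

If $\mathit{fine}(\pi,\pi')$ holds, then $\pi$ has at least twice as many marks as $\pi'$. A good set of traces of the plant therefore has at most $1+\log_2N$ elements, and we can try all such sets.

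For $0\le i\le d$, let $x_i$ mark the multiples of $2^i$ below $2^d$, with $v$ always false. Let $x'_i$ differ from $x_i$ only by having $v$ at position 1. The $d+1$ switches $\{\{x_i\},\{x'_i\}\}$ form a consistent system, so $\mathrm{sw}(\varphi)=\infty$.

Under ETH, Corollary 1 excludes polynomial time. NP-hardness would give a quasi-polynomial algorithm for 3SAT. ∎

### C. Deciding the Criterion

**Theorem 5.** *It is undecidable whether a given $\forall\forall$ formula has finite switch number.*

*Proof.* It is undecidable whether a finite set of Wang tiles can tile arbitrarily large squares [16]. Given such a set, call a trace *well-formed* if the following hold.

- It spells $\#w_1\#\cdots\#w_r\#^\omega$ with $r\ge1$, where the *pictures* $w_i$ are nonempty words of tiles.
- Some of the first $r+1$ separators, including the first and the last of them, are *boundaries*. The stretches between consecutive boundaries are *phases*.
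- Some tiles are *marked*, and exactly one mark in each picture is *flagged*.
- Each marked tile is followed by a horizontally matching tile. Consecutive marked tiles in a picture match vertically.

A further proposition $v$ is unconstrained. Write $\pi\prec\pi'$ if:

- the two traces spell the same pictures;
- in each picture, the flag of $\pi$ comes strictly after that of $\pi'$;
- every phase of $\pi$ contains a phase of $\pi'$ in which the marks of $\pi'$ are exactly the successors of the marks of $\pi$.

These conditions are first-order definable, and hence expressible in LTL [15]. Let $\varphi$ say that any two traces are well-formed and are equal or related by $\prec$ in some direction.

Take a good set of $n$ traces. The flags order it as $\pi_1\prec\dots\prec\pi_n$. Applying the last condition repeatedly gives nested phases of $\pi_1,\dots,\pi_n$. In a picture of the innermost phase, let $p_1<\dots<p_h$ be the marks of $\pi_1$. The marks of $\pi_i$ are then the positions $p_s+i-1$. The flags belong to strictly decreasing values of $s$, so $h\ge n$. Placing the tile at $p_s+i-1$ in row $s$ and column $i$ tiles an $n\times n$ square.

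So if some square cannot be tiled, good sets have bounded size. The argument given for $\varphi_q$ in Section IV then bounds the switch number.

Conversely, suppose that a rectangle with $n$ rows and $n+1$ columns can be tiled. Write it row by row as a picture. Repeat this picture once for each $(c_1,\dots,c_n)\in[1]\times\dots\times[n]$, in lexicographic order. Let $\pi_i$ mark column $c_i$, flag row $n+1-i$, and start a new phase whenever $(c_1,\dots,c_i)$ changes.

For $i<j$, the value $c_j=c_i+1$ occurs in every phase of $\pi_i$, so $\pi_i\prec\pi_j$. Two variants of each $\pi_i$ that differ only in $v$ at position 1 give a consistent system of $n$ switches. ∎

## VIII. Related Work

The closest work is the classification of controller synthesis by quantifier prefix [1], together with its counterpart for repair [2]. Our results refine the entry of [1] for universal formulas on trees. Assuming FPT ≠ W[1], Corollary 1 identifies exactly the formulas for which uncontrollable transitions make synthesis intractable. Pruning with respect to universal hyperproperties has since been used to construct smart contracts [5]. That work first checks whether the specification collapses to a trace property. The formulas $\varphi_{\rm phase}$ and $\varphi_q$ show that, on trees, tractability does not require such a collapse.

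Our upper bound builds on the theory of maximal independent sets. Graphs without large induced matchings have polynomially many of them [7], [8]. Yolov [6] extended this to hypergraphs of bounded rank without large matching minors, and the switch number is a variant of his parameter. His theorem and the enumeration algorithm of [9] already give polynomial time in the setting of Theorem 1. Our proof modifies his exchange argument so that decoding takes logarithmic space.

The lower bound is the main new contribution. It does not follow from large matchings alone, as these may be exponentially expensive to write down. Combs and Ramsey factorizations are established tools for finding infinite cliques in automatic structures [13]. Here they are applied to finite families, in order to obtain many mutually compatible gadgets. Enforcing equality by two opposite inequalities is a standard device in parameterized reductions [12]. The form of our dichotomy resembles Grohe's classification of homomorphism problems [10], which also rests on FPT ≠ W[1].

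Theorem 5 is closely related to the question of Barceló, Figueira and Morvan [14] on bounded cliques in automatic graphs. Several colorability problems for such graphs have recently been shown undecidable [17].

## IX. Conclusion and Future Work

For every universal HyperLTL formula, controller synthesis on tree-shaped plants either takes logarithmic space or admits a reduction from the parameterized clique problem. The switch number determines which case applies. Theorems 1 and 2 use only (F1) and (F2), so they also hold when the body is an arbitrary $\omega$-regular relation.

The lower bound applies to acyclic and general plants as well, since these include trees. We have not classified the formulas of finite switch number on those plants, where shared states are an additional source of hardness. Other open questions are the optimal exponent in Corollary 1 and the extension of Theorem 3 to larger fragments.
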